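# Variational Bayes Estimation of Many Mixing Coefficients: The Critical Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the sample size $n$ that variational Bayes needs in order to estimate the individual mixing coefficients of $m$ known densities, when $m$ is large and the coefficients are of comparable size. The answer depends on the largest fraction of missing information, $\rho$. If $\rho<1/2$, the variational estimator is efficient once $n$ exceeds $m$ by a logarithmic factor, and it lies within $O(1/n)$ of the maximum likelihood estimator uniformly in $m$. If $\rho>1/2$, the critical sample size is $m^{1+2\kappa}$, where an explicit exponent $\kappa=\kappa(\rho)$ rises continuously from $0$ to $1/2$. The exact posterior needs at least as many observations under every symmetric Dirichlet prior. For the variational method one such prior is exceptional: with parameter $1/2$, the critical size falls to $m^{1+2\kappa/3}$. Between the two sizes, variational intervals with a corrected variance are valid, whereas exact credible intervals can have coverage tending to zero.

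## 1 Introduction

Variational Bayes methods [1] are chosen mainly for problems with many parameters, but their accuracy is best understood when the number of parameters is fixed. For a mixture of $m$ known densities, Wang and Titterington [2] showed that the variational estimator of the mixing coefficients differs from the maximum likelihood estimator (MLE) by $O(1/n)$. They also showed that the variational posterior is asymptotically normal with too small a variance. The practical message, since extended to general models [3, 4], is that the centre of the approximation can be trusted and that only its width needs repair, for example by linear response [5].

The same model is now fitted with tens of thousands of components [6], so the dependence on $m$ matters. General results for a growing number of parameters give normal approximations when $m^2/n\to0$, up to logarithmic factors [7–9]. Zhong, Mukherjee and Sen [10] proved that the Kullback–Leibler error of the variational approximation is $o(n)$ when $m=o(n)$, but accuracy on that scale does not settle inference about a single coefficient.

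In this paper we show that the true requirement is in general neither $n\gg m$ nor $n\gg m^2$. It is a power of $m$ determined by the rate of convergence of the variational algorithm, with a phase transition when that rate passes $1/2$. We find the power exactly, with matching examples. Below the critical size the centre of the approximation can be wrong by arbitrarily many standard errors, so that no constant inflation of the variance helps. We also find a range of sample sizes in which the variational approximation is more reliable than the posterior that it approximates.

Several ingredients have antecedents. Simons and Yao [11] obtained coordinatewise normality in the Bradley–Terry model from entrywise control of an inverse information matrix. Our main inequality, Lemma 1, uses the two-point method familiar from symmetric Markov semigroups [12], and its constant also occurs in work on the numerical index of $L^p$ [13]. The role of the parameter $1/2$ is suggested by two known facts: the variational update subtracts about $1/2$ from each count [14], and the MLE in a fixed mixture family has no bias of order $1/n$ [15].

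## 2 The mixture model and the critical exponents

Let $y_1,\dots,y_n$ be a random sample from

$$p(y|\Theta^*)=\sum_{s=1}^m\theta_s^*p_s(y),$$

where $p_1,\dots,p_m$ are known densities and $2\le m\le n$. The prior is the Dirichlet distribution $\mathcal D(a,\dots,a)$, with $a>0$ fixed. When $\Theta$ is treated as independent of the missing labels, the variational posterior is $\mathcal D(\{a+N_s\}_{s=1}^m)$, where

$$x_s=\exp\psi(a+N_s),\qquad N_s=\sum_{i=1}^n\frac{p_s(y_i)x_s}{\sum_tp_t(y_i)x_t}, \tag{1}$$

and $\psi$ is the digamma function; see [2]. The variational estimator is $\tilde\theta_s=(a+N_s)/(n+ma)$. We write $\bar\Theta$ for the MLE and $\check\Theta$ for the exact posterior mean.

If (1) has several solutions, we take one for which $\tilde\Theta$ is nearest to $\bar\Theta$ in the maximum norm. For $a\ge1/2$ there is only one. Indeed, (1) equates the gradient of a concave function of $x$ with $(N_s/x_s)_s$, and $N_s/x_s$ increases strictly with $x_s$ because $N\psi'(a+N)<1$.

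As in [2], put $\nu_s(y)=p_s(y)/p(y|\Theta^*)$, $\Psi=\mathbb E\,\nu\nu'$ and $\Xi=\operatorname{diag}(\theta_s^*)$. On $\mathbb R^m$ we use

$$\langle f,g\rangle=\sum_s\theta_s^*f_sg_s,\qquad \|f\|_r=\Big(\sum_s\theta_s^*|f_s|^r\Big)^{1/r},$$

with the same subscripts for operator norms. We write $f[y]=\langle f,\nu(y)\rangle$. This is a weighted average of the entries of $f$, so $|f[y]|\le\|f\|_\infty$.

The matrix $K=\Psi\Xi$ satisfies $Kf=\mathbb E\{\nu(y)f[y]\}$. It has nonnegative entries and unit row sums, and it is self-adjoint with eigenvalues in $[0,1]$. The largest eigenvalue of $I-K$ is the largest fraction of missing information [16]. By [2], it is also the limiting local rate of convergence of the iteration (1).

Fix $\rho\in(0,1)$ and $B\ge4$, and put $\lambda=1-\rho$. Let $\mathcal M(m,\rho)$ be the class of models in which

$$\frac1{Bm}\le\theta_s^*\le\frac Bm\quad\text{for all }s,\qquad \|I-K\|_2\le\rho .$$

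Nothing else is assumed about the densities. Throughout, $n$ is large, and positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $a$, $B$ and $\rho$. Note that

$$\mathbb E\,\nu_s=1,\qquad \|\nu(y)\|_2^2\le\|\nu(y)\|_\infty\le Bm .$$

The variance for $\theta_s$ given by the inverse Fisher information is

$$\sigma_s^2=\frac{(\Psi^{-1})_{ss}-\theta_s^{*2}}n=\frac{\theta_s^*\{(K^{-1})_{ss}-\theta_s^*\}}n .$$

Since $1\le(K^{-1})_{ss}\le1/\lambda$, this is of exact order $1/(mn)$. Along a sequence with $m,n\to\infty$, we call an estimator $T$ *efficient* if $(T_s-\theta_s^*)/\sigma_s\to\mathcal N(0,1)$ for every sequence of models in $\mathcal M(m,\rho)$ and every sequence of indices $s$.

To describe when this happens, define

$$R(\gamma)=\sup_{t\ge0}\frac{\sinh\gamma t}{\cosh t},\qquad 0\le\gamma\le1 .$$

The function $R$ is convex and increases continuously from $0$ to $1$. For $0<\gamma<1$ the supremum is attained. Define $\gamma_\rho$, $\kappa$, $\alpha_1$ and $\alpha_2$ by

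$$R(\gamma_\rho)^2=\min\Big\{1,\frac{1-\rho}\rho\Big\},\qquad \kappa=\frac{1-\gamma_\rho}2,\qquad \alpha_1=1+2\kappa,\qquad \alpha_2=1+\frac{2\kappa}3. \tag{2}$$

We shall prove that the critical sample size for the variational estimator is $m^{\alpha_1}$ if $a\ne1/2$, and $m^{\alpha_2}$ if $a=1/2$. Some rounded values follow.

| $\rho$ | $\le0.5$ | $0.6$ | $0.75$ | $0.9$ | $0.99$ | $\to1$ |
|---|---|---|---|---|---|---|
| $\alpha_1$ | 1 | 1.08 | 1.26 | 1.53 | 1.85 | 2 |
| $\alpha_2$ | 1 | 1.03 | 1.09 | 1.18 | 1.28 | 4/3 |

## 3 Stability of the likelihood equations

The prior perturbs each of the $m$ likelihood equations slightly. In this section we bound the extent to which these perturbations can accumulate in one coordinate.

**Lemma 1.** *Let $H$ be self-adjoint for $\langle\cdot,\cdot\rangle$, with nonnegative entries, eigenvalues at least $l$ and row sums at most $u$. Then, for $2\le r<\infty$ and every $f$,*

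$$\|Hf\|_r\ge\big\{l-(u-l)R(1-2/r)^2\big\}\|f\|_r .$$

*Proof.* Write $\gamma=1-2/r$ and $R=R(\gamma)$. The matrix $W=\Xi(H-lI)$ is symmetric and positive semidefinite. Its diagonal is therefore nonnegative, so all its entries are nonnegative. Also $\sum_tW_{st}\le(u-l)\theta_s^*$.

By continuity we may suppose that no $f_s$ vanishes. Put

$$f_s^\sharp=\operatorname{sgn}(f_s)|f_s|^{r-1},\qquad g_s=\operatorname{sgn}(f_s)|f_s|^{r/2},\qquad w_{st}=\log|g_s/g_t| .$$

Then

$$\tfrac12(f_s^\sharp f_t+f_t^\sharp f_s)=g_sg_t\cosh\gamma w_{st},\qquad \tfrac12(g_s^2+g_t^2)=|g_sg_t|\cosh w_{st}.$$

For every real $w$,

$$0\le\cosh\gamma w-1=2\sinh^2(\gamma w/2)\le2R^2\cosh^2(w/2)=R^2(1+\cosh w),$$

and hence $|\cosh\gamma w-(1+R^2)|\le R^2\cosh w$. It follows that

$$\begin{aligned}\langle(H-lI)f,f^\sharp\rangle&=\sum_{s,t}W_{st}\,g_sg_t\cosh\gamma w_{st}\\&\ge(1+R^2)\,g'Wg-R^2\sum_{s,t}W_{st}\frac{g_s^2+g_t^2}2\\&\ge-R^2(u-l)\|f\|_r^r .\end{aligned}$$

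Finally, $\langle f,f^\sharp\rangle=\|f\|_r^r$, and Hölder's inequality gives $\langle Hf,f^\sharp\rangle\le\|Hf\|_r\|f\|_r^{r-1}$. $\square$

From now on, $r$ is defined by $1-2/r=\gamma_\rho(1-1/\log n)$. Convexity gives $R(1-2/r)\le(1-1/\log n)R(\gamma_\rho)$, so by (2)

$$\lambda-\rho R(1-2/r)^2\ge\begin{cases}1-2\rho,&\rho<1/2,\\ \lambda/\log n,&\rho\ge1/2.\end{cases} \tag{3}$$

Suppose that the components fall into blocks of size at most $m_0$, with components in different blocks having disjoint supports. One may always take $m_0=m$; smaller values are needed only in Section 6. Comparing the two norms on each block, we find that every block-diagonal matrix $A$ satisfies

$$\|A\|_\infty\le(B^2m_0)^{1/r}\|A\|_r\le Cm_0^\kappa\|A\|_r . \tag{4}$$

We write

$$\tau=\sqrt{m/n},\qquad \eta=(\log n)^{-3},\qquad G=\begin{cases}1,&\rho<1/2,\\ m_0^\kappa\log n,&\rho\ge1/2.\end{cases}$$

Thus $\sigma_s/\theta_s^*$ is of exact order $\tau$. For $j=1,2$ we shall use the condition

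$$\tau+G\tau^{2j}\le(\log n)^{-C_0}, \tag{A$_j$}$$

where $C_0$ is a sufficiently large constant. Clearly (A$_1$) implies (A$_2$).

Let $P_n$ denote the sample average, and put

$$\hat Kf=P_n(\nu f[\cdot]),\qquad S_1=P_n\nu-1,\qquad f_1=K^{-1}S_1 .$$

The variable $\theta_s^*f_{1s}$ has mean zero and variance $\sigma_s^2$. The next lemma is proved in Appendices A and B.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which*

$$\|\hat K-K\|_2+\|S_1\|_\infty+\|f_1\|_\infty\le(\log n)^C\tau ,$$

*and on which some vector $\delta^\circ$ satisfies, with $u=\delta^\circ[\cdot]$,*

$$\|\delta^\circ-f_1\|_\infty\le(\log n)^C\tau^2,\qquad \big\|1-P_n\{\nu(1-u+u^2-u^3)\}\big\|_\infty\le(\log n)^C\tau^4 .$$

We now pass to relative errors by writing $x_s=n\theta_s^*(1+\delta_s)$. Let $\ell(u)=\log(1+u)$ for $|u|\le\eta$, and extend $\ell$ to a $C^2$ function on $\mathbb R$ by keeping $\ell''$ constant on each side of this interval. Define

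$$F(\delta)=1-P_n\{\nu\,\ell'(\delta[\cdot])\}.$$

On the cube $\|\delta\|_\infty\le\eta$ we have

$$F_s(\delta)=1-\sum_{i=1}^n\frac{p_s(y_i)}{\sum_tp_t(y_i)x_t}. \tag{5}$$

**Lemma 3.** *Assume* (A$_2$). *On $\mathcal E$, the map $F$ is a bijection of $\mathbb R^m$. For any $\delta$ and $\delta'$ we have $F(\delta)-F(\delta')=H(\delta-\delta')$, where $Hf=P_n(w\nu f[\cdot])$ with weights $w_i=1+O(\eta)$. Moreover, $\|H^{-1}\|_r$ and $\|K^{-1}\|_r$ are at most $C\log n$, and*

$$\|\delta-\delta'\|_\infty\le CG\,\|F(\delta)-F(\delta')\|_\infty . \tag{6}$$

*Proof.* The representation holds with $w_i$ equal to an average of $-\ell''$. By Lemma 2, the eigenvalues of $H$ are at least $\lambda-O(\eta)$ and its row sums are at most $1+O(\eta)$. Lemma 1 and (3) bound $\|H^{-1}\|_r$ and $\|K^{-1}\|_r$ by $C\log n$, and by $C$ if $\rho<1/2$. Now (4) gives (6). Finally, $F$ is the gradient of the strongly convex function $\langle1,\delta\rangle-P_n\ell(\delta[\cdot])$, so it is bijective. $\square$

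## 4 The convergence rate when the number of components grows

In this section we compare the variational estimator with the MLE and with the true value.

**Theorem 1.** *Put $j=1$ if $a\ne1/2$ and $j=2$ if $a=1/2$, and assume* (A$_j$). *Then, on $\mathcal E$,*

$$\max_s|\tilde\theta_s-\bar\theta_s|\le\frac{C(1+G\tau^{2j-2})}n, \tag{7}$$

$$\max_s\frac{|\tilde\theta_s-\theta_s^*-\theta_s^*f_{1s}|}{\sigma_s}\le(\log n)^C(\tau+G\tau^{2j-1}). \tag{8}$$

*Consequently, there is a constant $C_1$ such that the variational estimator is efficient whenever $n\ge m^{\alpha_j}(\log n)^{C_1}$.*

*Proof.* We first locate the MLE. Since $(1+u)^{-1}=1-u+u^2-u^3+O(u^4)$, Lemma 2 gives $\|F(\delta^\circ)\|_\infty\le(\log n)^C\tau^4$. By (6), the vector $\bar\delta=F^{-1}(0)$ satisfies

$$\|\bar\delta-f_1\|_\infty\le(\log n)^C(\tau^2+G\tau^4). \tag{9}$$

In particular, $\|\bar\delta\|_\infty\le\eta/8$ if $C_0$ is large. Thus (5) applies at $\bar\delta$, and multiplying it by $x_s$ and summing gives $\sum_sx_s=n$. Hence $x/n$ solves the likelihood equations. The log-likelihood is strictly concave because $\hat K$ is nonsingular, so $\bar\theta_s=\theta_s^*(1+\bar\delta_s)$.

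Next consider (1). We have $\psi(t+\frac12)=\log t+1/(24t^2)+O(t^{-4})$ as $t\to\infty$. Inverting $x=\exp\psi(a+N)$ therefore gives

$$\beta(x)\triangleq1-\frac Nx=\frac{a-1/2}x+\frac1{24x^2}+O(x^{-4}). \tag{10}$$

On the cube, (1) is equivalent to

$$F_s(\delta)=\beta\big(n\theta_s^*(1+\delta_s)\big),\qquad s=1,\dots,m. \tag{11}$$

The right-hand side is $O(\tau^{2j})$. By (6), applying $F^{-1}$ to it maps the cube continuously into the set $\|\delta-\bar\delta\|_\infty\le CG\tau^{2j}$, which lies inside the cube. Brouwer's theorem supplies a solution $\tilde\delta$ in that set. Since $N_s=x_s+O(1)$ and $ma/n=O(\tau^2)$,

$$\tilde\theta_s=\theta_s^*\{1+\tilde\delta_s+O(\tau^2)\}. \tag{12}$$

This proves (7) for this solution, and hence for the solution nearest to the MLE. By (7), the latter also lies in the cube, so it satisfies (11) and (12).

Combining (7) with (9) gives (8). If $n\ge m^{\alpha_j}(\log n)^{C_1}$ with $C_1$ large, then (A$_j$) holds and the right-hand side of (8) tends to zero. Finally, $f_{1s}$ is an average of independent centred variables that are bounded by $Cm$ and have variance of exact order $m$. Since $m/n\to0$, Lindeberg's condition holds. $\square$

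*Remark 1.* If $\rho<1/2$, the bound (7) is $C/n$. The rate found in [2] then holds with a constant independent of $m$, for $m$ as large as $n/(\log n)^C$.

## 5 Asymptotic normality of the variational and exact posteriors

We first consider variational interval estimates. Let $\Phi$ be the standard normal distribution function and fix $z>0$. Let $J$ be the observed information matrix, with entries

$$J_{st}=\sum_i\frac{p_s(y_i)p_t(y_i)}{p(y_i|\tilde\Theta)^2}.$$

**Proposition 1.** *Let $m\to\infty$ and $n\ge m^{\alpha_j}(\log n)^{C_1}$, with $j$ as in Theorem 1. The equal-tailed variational interval for $\theta_s$ of nominal level $2\Phi(z)-1$ has coverage*

$$2\Phi\big(z\,\{(K^{-1})_{ss}\}^{-1/2}\big)-1+o(1).$$

*The corrected interval $\tilde\theta_s\pm z\{(J^{-1})_{ss}\}^{1/2}$ has coverage $2\Phi(z)-1+o(1)$. Both statements are uniform in $s$ and over $\mathcal M(m,\rho)$.*

*Proof.* On $\mathcal E$, the variational marginal is a beta distribution whose two parameters tend to infinity. It is therefore asymptotically normal, with mean $\tilde\theta_s$ and variance $(1+o(1))\theta_s^*/n$. Also $J$ lies between $(1-C\eta)n\Psi$ and $(1+C\eta)n\Psi$ in the positive semidefinite order, so $(J^{-1})_{ss}/\sigma_s^2\to1$. Both assertions now follow from Theorem 1. $\square$

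For the exact posterior we have the following result.

**Theorem 2.** *Let $a\ge1$ and assume* (A$_1$). *On $\mathcal E$ we have $\max_s|\check\theta_s-\bar\theta_s|\le CG/n$. If $m\to\infty$, then on $\mathcal E$ the posterior distribution of $(\theta_s-\check\theta_s)/\sigma_s$ converges to $\mathcal N(0,1)$, uniformly in $s$. Consequently, the posterior mean is efficient, and equal-tailed credible intervals have asymptotically correct coverage, whenever $n\ge m^{\alpha_1}(\log n)^{C_1}$.*

*Proof.* Draw $\Theta$ from the posterior and, independently, $T$ from the gamma distribution with shape $n+ma$ and unit scale. Put $x=T\Theta$. The distribution $\pi$ of the corresponding $\delta$ has density proportional to $e^{-V}$ on $\{\delta>-1\}$, where

$$V(\delta)=n\langle1,\delta\rangle-\sum_i\log(1+\delta[y_i])-(a-1)\sum_s\log(1+\delta_s).$$

We use the assumption $a\ge1$ only to ensure that $V$ is convex. Let $V^\circ$ and $\pi^\circ$ be obtained by replacing every $\log(1+\cdot)$ by $\ell$, on the whole of $\mathbb R^m$. Let $\check\delta$ be the mean of $\pi^\circ$.

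We first study the spread of $\pi^\circ$. The Hessian of $V^\circ$ with respect to $\langle\cdot,\cdot\rangle$ is $nH+O(m)$, with $H$ as in Lemma 3. It therefore lies between $(1-C\eta)nK$ and $(1+C\eta)nK$.

If the Hessian of a negative log-density lies between positive definite matrices $A_1\le A_2$, then the covariance lies between $A_2^{-1}$ and $A_1^{-1}$. This follows from the Cramér–Rao and Brascamp–Lieb [17] inequalities. Applying it to every exponential tilt of $\pi^\circ$ and integrating twice, we obtain

$$\log\mathbb E_{\pi^\circ}\exp\langle f,\delta-\check\delta\rangle=(1+O(\eta))\frac{\langle f,K^{-1}f\rangle}{2n}\qquad\text{for all }f. \tag{13}$$

Thus $\delta_s-\check\delta_s$ is sub-Gaussian on the scale $\tau$, and is asymptotically normal with variance $(K^{-1})_{ss}/(n\theta_s^*)$. Similarly, $\delta[y]$ has variance $(1+O(\eta))Q(y)/n$, where

$$Q(y)=\langle\nu(y),K^{-1}\nu(y)\rangle\le Cm .$$

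We next locate $\check\delta$. The gradient of $V^\circ$ has mean zero, so

$$\mathbb E_{\pi^\circ}F_s(\delta)=\frac{a-1}{n\theta_s^*}\,\mathbb E_{\pi^\circ}\ell'(\delta_s).$$

Since $\ell''$ is bounded and Lipschitz, Taylor expansion about $\check\delta$ gives $\|F(\check\delta)\|_\infty\le C\tau^2(1+\|\check\delta\|_\infty)$. By (6) and (A$_1$),

$$\|\check\delta-\bar\delta\|_\infty\le CG\tau^2 .$$

Hence $\|\check\delta\|_\infty\le\eta/4$, and (13) yields $\pi^\circ(\|\delta\|_\infty>\eta/2)\le n^{-10}$. Inside the cube $\ell'''=2+O(\eta)$, so the same expansion now gives the sharper formula

$$F_s(\check\delta)=\frac{a-1}{n\theta_s^*}+\frac1nP_n(\nu_sQ)+O(\eta\tau^2). \tag{14}$$

Finally we return to $\pi$. Since $V$ is convex, the Prékopa–Leindler inequality (see [17]) shows that $g(t)=\pi(\|\delta\|_\infty\le t)$ is log-concave in $t$. The measures $\pi$ and $\pi^\circ$ are proportional on the cube, so $g(\eta)/g(\eta/2)\le1+2n^{-10}$. Log-concavity then gives $g(n^4)\le g(\eta)\{1+O(n^{-5})\}$.

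Because $|\delta_s|\le1+BmT/n$, we have $\mathbb E_\pi\|\delta\|_\infty^2=O(n^2)$, and so $g(n^4)=1-O(n^{-6})$. Therefore $\pi$ and $\pi^\circ$ differ by $O(n^{-5})$ in total variation. By the Cauchy–Schwarz inequality, their means differ by $O(n^{-3/2})$. Since $\mathbb E_\pi x=(n+ma)\check\Theta$,

$$\check\theta_s=\theta_s^*\{1+\check\delta_s+O(\tau^2)\}, \tag{15}$$

which proves the first assertion.

The second follows from (13) and $\theta_s=x_s/T$, since the relative fluctuations of $T$ are of order $n^{-1/2}=o(\tau)$. The last follows from these two assertions, (9) and the asymptotic normality of $f_{1s}$. $\square$

## 6 Sharpness of the critical sample sizes

In this section we show that neither exponent can be improved. One family of examples serves for all the estimators.

**Theorem 3.** *Let $\rho>1/2$, let $m\to\infty$, and suppose that $n\ge m^{1+\varepsilon}$ for some fixed $\varepsilon>0$. Each of the following holds for a suitable sequence of models in $\mathcal M(m,\rho)$.*

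(i) *If $n=o(m^{\alpha_j})$, with $j$ as in Theorem 1, then $|\tilde\theta_1-\theta_1^*|/\sigma_1\to\infty$ in probability.*

(ii) *If $n=o(m^{\alpha_1})$, then for every $a>0$ we have $|\check\theta_1-\theta_1^*|/\sigma_1\to\infty$ in probability. The exact equal-tailed credible interval for $\theta_1$, of any fixed level, has coverage tending to zero.*

(iii) *If $a\ne1/2$ and $n\ge m^{\alpha_1}$, then $|\tilde\theta_1-\bar\theta_1|\ge cm^\kappa/n$ with probability tending to one.*

*Proof.* In parts (ii) and (iii), put $j=1$.

*The model.* Let $t>0$ attain the supremum defining $R(\gamma_\rho)$, and put

$$b=e^{4t},\qquad \xi=\frac{e^t}{2\cosh t}.$$

Form a block of $m_0$ components arranged in levels $k=0,\dots,L$. Level $k$ contains $\lceil b^k\rceil$ components if $k<L$, and level $L$ contains $2\lceil b^L\rceil$. Component 1 is the only member of level 0.

Choose $L$ as large as possible subject to $m_0\le m$ and $m_0^\kappa\tau^{2j}\le\tau^{1/2}$. Then $L\to\infty$, $m_0$ is of exact order $b^L$, and (A$_j$) holds. Moreover,

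$$m_0^\kappa\tau^{2j-1}\ge c\min\{m^\kappa\tau^{2j-1},\tau^{-1/2}\}. \tag{16}$$

The right-hand side tends to infinity in cases (i) and (ii). In case (iii), $m_0$ is of exact order $m$.

Level $k$ has total weight $\omega b^k$, shared equally among its members. Each component outside the block has weight $\omega$, and $\omega$ is chosen to make the weights sum to one. All weights lie in $[\omega/4,\omega]$, and hence in $[1/(4m),4/m]$.

The possible observations are the labels $1,\dots,m$ and further symbols $o_0,\dots,o_{L+1}$. A component outside the block always emits its own label. A component in level $k$ emits its own label with probability $\lambda$, the symbol $o_{k+1}$ with probability $\rho\xi$, and the symbol $o_k$ with probability $\rho(1-\xi)$.

The labels alone contribute at least $\lambda I$ to $K$, so the model belongs to $\mathcal M(m,\rho)$. Every possible observation has probability at least $c/m$. By Chernoff's bound, we may therefore add to $\mathcal E$ the requirement that every observed frequency is within a factor $1\pm\eta$ of its probability.

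*The inverse of $K$.* We work within the block. On vectors with zero average in every level, $K$ acts as $\lambda I$. On vectors taking a constant value $f_k$ in each level $k$,

$$(Kf)_k=f_k+\rho\xi^2(f_{k+1}-f_k)+\rho(1-\xi)^2(f_{k-1}-f_k), \tag{17}$$

with the conventions $f_{-1}=f_0$ and $f_{L+1}=f_L$. This is because, for $0\le k<L$, the conditional probability of level $k+1$ given $o_{k+1}$ is $\xi$.

For the sequence $f_k=(-z)^k$, $k\in\mathbb Z$, the right-hand side of (17) equals

$$f_k\big[\lambda-\rho\{\xi z^{1/2}-(1-\xi)z^{-1/2}\}^2\big].$$

If $z=b^{-\kappa}$ or $z=b^{\kappa-1}$, the quantity in braces is $\pm R(\gamma_\rho)$, so the expression vanishes by (2). Now take

$$f_k=(-b^{-\kappa})^k-\frac{1+b^\kappa}{1+b^{1-\kappa}}\,(-b^{\kappa-1})^k .$$

This sequence satisfies $f_{-1}=f_0$, and $f_0$ is a positive constant because $\kappa<1/2$. Hence $Kf$ vanishes below level $L$ and is $O(b^{-\kappa L})$ on level $L$. Writing $1_L$ for the indicator of level $L$, we conclude that

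$$|(K^{-1}1_L)_1|\ge cm_0^\kappa . \tag{18}$$

By contrast, if a vector $e$ is $O(b^{-k})$ on level $k$, then

$$|(K^{-1}e)_1|\le\frac{\|e\|_2}{\lambda\sqrt\omega}\le C\Big(\sum_kb^{-k}\Big)^{1/2}\le C. \tag{19}$$

*The MLE.* Merge the components within each level, and replace each observed label in the block by its level. The original likelihood is the likelihood of this merged model multiplied by a factor that involves only the proportions within levels. Thus the vector $d$ of level averages of $\bar\delta$ solves the likelihood equations of the merged model.

As in Lemma 3, these equations read $H_0d=\bar S$. Here $\bar S$ consists of the level averages of $S_1$, and the entries of $H_0$ are $1+O(\eta)$ times those of the matrix (17). The level average of $\nu_s$ has mean one and is at most $1/(\omega b^k)$, so $\mathbb E\|\bar S\|_2^2\le(L+1)/n$. Since $K$ commutes with averaging over levels and $L=O(\log n)$,

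$$\bar\delta_1=d_0=(K^{-1}S_1)_1+O(\omega^{-1/2}\eta\|\bar S\|_2)=O_P(\tau). \tag{20}$$

*The Bayesian estimators.* Every label has been observed, so $V$ is convex for every $a>0$. In case (ii), the whole proof of Theorem 2 therefore applies. We evaluate (14) for a component $s$ in level $k$.

If $y$ is the label $s$, then $\|\nu(y)\|_2^2=1/\theta_s^*$. The part of $\nu(y)$ that is constant on levels has squared norm $1/(\omega b^k)$, and the remainder lies in the eigenspace of $\lambda$. Hence

$$Q(y)=\frac1{\lambda\theta_s^*}+O\Big(\frac1{\omega b^k}\Big).$$

If $y$ is $o_k$ or $o_{k+1}$, then $Q(y)\le\|\nu(y)\|_\infty/\lambda=O(1/(\omega b^k))$. Thus (14) becomes

$$F_s(\check\delta)=\frac a{n\theta_s^*}+O\{\tau^2(b^{-k}+\eta)\}.$$

Combining this with (10) and (11), we see that $\delta=\tilde\delta$ in cases (i) and (iii), and $\delta=\check\delta$ in case (ii), satisfy

$$F(\delta)=\frac A{(n\omega)^j}\big\{1+(2^j-1)1_L+e+O(\eta)\big\}$$

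on the block, with $e$ as in (19). For the posterior mean, $A=a$. For the variational estimator, $A=a-1/2$ if $a\ne1/2$, and $A=1/24$ if $a=1/2$. In every case $A\ne0$.

By Lemma 3, $\delta-\bar\delta=H^{-1}F(\delta)$. In the present model $|H-K|\le C\eta K$ entry by entry, and $\|K\|_r=1$, so $\|H-K\|_r\le C\eta$. Then (4) gives

$$\|H^{-1}-K^{-1}\|_\infty+\eta\|H^{-1}\|_\infty\le Cm_0^\kappa\eta(\log n)^2=o(m_0^\kappa).$$

Using $K^{-1}1=1$, (18) and (19), we obtain

$$|\delta_1-\bar\delta_1|\ge cm_0^\kappa\tau^{2j}.$$

Part (iii) now follows from (12). The divergence in (i) and (ii) follows from (12), (15), (16) and (20). Finally, by the asymptotic normality in Theorem 2, the endpoints of the exact credible interval lie within a bounded multiple of $\sigma_1$ of $\check\theta_1$. Its coverage therefore tends to zero. $\square$

*Remark 2.* Let $\rho>1/2$, $a=1/2$ and $n=\lceil m^\alpha\rceil$ with $\alpha_2<\alpha<\alpha_1$. In the model of Theorem 3(ii), the exact credible interval has limiting coverage zero. For the same prior and the same data, Proposition 1 shows that the variational interval has asymptotic coverage at least $2\Phi(z\sqrt{1-\rho})-1$, and that the corrected interval has the nominal coverage.

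## 7 Conclusion

We have found how far the large-sample theory of variational Bayes for mixing coefficients extends when the number of components grows. The fraction of missing information was already known to govern the speed of the algorithm and the deficiency in its variance. It also determines the critical sample size, which is nearly linear in $m$ up to $\rho=1/2$ and a strictly higher power beyond that point. With the prior $\mathcal D(1/2,\dots,1/2)$, the error of the approximation cancels the leading bias of the posterior and the critical size is reduced.

The thresholds are worst-case statements for coefficients of comparable size and $\rho$ bounded away from one. We have not optimised the logarithmic factors. For the exact posterior with $a<1$, we have proved only the lower bound.

## Appendix A

Here we construct the vector $\delta^\circ$ of Lemma 2 and bound its fluctuations.

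Write $X\prec t$ if $(\mathbb E|X|^q)^{1/q}\le(q\log n)^Ct$ for all $q\ge2$. Such bounds can be added, and by Hölder's inequality they can be multiplied. They are preserved by maxima over polynomially many variables, as one sees on replacing $q$ by $q+\log n$. Markov's inequality with $q=3\log n$ shows that $X\prec t$ implies $|X|\le(\log n)^Ct$ with probability at least $1-n^{-3}$. It therefore suffices to prove the bounds of Lemma 2 in the sense of $\prec$.

We use two published inequalities. The first is the matrix Bernstein inequality [18]. If $X_i$ are independent, centred, self-adjoint $m\times m$ matrices with $\|X_i\|\le M$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2m\exp\Big\{-\frac{t^2}{2v+2Mt/3}\Big\}.$$

It applies to $\hat K-K$ with $M,v\le C\tau^2$. Hence $\|\hat K-K\|_2\prec\tau$ and $\|\hat K\|_2\prec1$.

For the second, let $y_1',\dots,y_n'$ be an independent copy of the sample, and let a superscript $(i)$ indicate that $y_i$ has been replaced by $y_i'$. By [19, Theorem 2] and Jensen's inequality, every real statistic $X$ satisfies

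$$(\mathbb E|X-\mathbb EX|^q)^{1/q}\le C\sqrt q\,\Big[\mathbb E\Big\{\sum_i(X^{(i)}-X)^2\Big\}^{q/2}\Big]^{1/q},\qquad q\ge2. \tag{21}$$

For a statistic $f$ with values in $\mathbb R^m$, let $Df$ be the $m\times n$ matrix with columns $f^{(i)}-f$. Regard any $m\times n$ matrix $A$ as a map from Euclidean $\mathbb R^n$ to $(\mathbb R^m,\|\cdot\|_2)$, with operator norm $\|A\|$ and columns $A_i$. Define

$$|A|_*=\sqrt n\,\max\{\tau\|A\|,\ \max_i\|A_i\|_2\}.$$

Since $\theta_s^*\ge1/(Bm)$,

$$\Big(\sum_iA_{si}^2\Big)^{1/2}\le\sqrt B\,|A|_*,\qquad |A_{si}|\le\sqrt B\,\tau|A|_* . \tag{22}$$

Say that $f$ has *order $k$* if $\|f\|_\infty\prec\tau^k$ and $|Df|_*\prec\tau^k$. We need three rules.

(a) *If $|Df|_*\prec\tau^k$, then $f-\mathbb Ef$ and $K^{-1}(f-\mathbb Ef)$ have order $k$.*

This follows from (21), (22) and $\|K^{-1}\|_2\le1/\lambda$.

(b) *We have $|DS_1|_*\prec\tau$. If $f$ has order $k$, then $|D\{(\hat K-K)f\}|_*\prec\tau^{k+1}$.*

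Let $Z$ have columns $\nu(y_i)$, so that $\|Z\|^2=n\|\hat K\|_2$. A matrix $A$ with columns $c_i\nu(y_i)/n$ then satisfies

$$|A|_*\le\tau\max\{\|\hat K\|_2,B\}^{1/2}\max_i|c_i|, \tag{23}$$

and the analogous bound holds for the copy of the sample. This proves the first claim. For the second, the $i$th column of $D\{(\hat K-K)f\}$ is

$$(\hat K-K)(f^{(i)}-f)+n^{-1}\big\{\nu(y_i')f^{(i)}[y_i']-\nu(y_i)f^{(i)}[y_i]\big\}.$$

We apply $\|\hat K-K\|_2\prec\tau$ to the first part and (23) to the second.

(c) *Let $w(y)$ be a product of at most three factors of the form $f[y]$, whose orders sum to $k$. Then $|DP_n(\nu w)|_*\prec\tau^k$.*

The $i$th column is

$$P_n\{\nu(w^{(i)}-w)\}+n^{-1}\big\{\nu(y_i')w^{(i)}(y_i')-\nu(y_i)w^{(i)}(y_i)\big\}.$$

The second part is covered by (23). The first part is the $i$th column of $ZU/n$, where $U_{li}=(w^{(i)}-w)(y_l)$. For an $n\times n$ matrix $U$, let $[U]$ be the larger of $\tau\|U\|$ and its greatest Euclidean column norm. Then $|ZU/n|_*\le\|\hat K\|_2^{1/2}[U]$, so it remains to show that $[U]\prec\tau^k$.

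For a single factor $f$ of order $k'$, the corresponding matrix is $U_f=Z^*Df$, where $Z^*$ is the adjoint of $Z$. Hence $[U_f]\prec\tau^{k'}$. Each row of $U_f$ is a convex combination of rows of $Df$, so by (22) its Euclidean norm is also $\prec\tau^{k'}$.

On expanding the product, $U$ becomes a sum of at most seven terms. Each term starts from one matrix $U_f$, and each remaining factor $g$ acts on it in one of two ways.

- It multiplies row $l$ by $g[y_l]$. This multiplies $[\cdot]$ by at most $\|g\|_\infty$.
- It multiplies the matrix entrywise by $U_g$. This multiplies $[\cdot]$ by at most the greatest row norm $\mu$ of $U_g$.

The last assertion is clear for column norms. For the operator norm it follows, for any matrix $A$ and vector $v$, from

$$\sum_l\Big\{\sum_i(U_g)_{li}A_{li}v_i\Big\}^2\le\mu^2\sum_iv_i^2\sum_lA_{li}^2\le\mu^2\|A\|^2\sum_iv_i^2 .$$

Thus $[U]\prec\tau^k$, which proves (c).

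Now define recursively $f_k=K^{-1}(S_k-\mathbb ES_k)$ and $u_k=f_k[\cdot]$, where $S_1=P_n\nu-1$ and

$$\begin{aligned}S_2&=-(\hat K-K)f_1+P_n(\nu u_1^2),\\ S_3&=-(\hat K-K)f_2+P_n\{\nu(2u_1u_2-u_1^3)\},\\ S_4&=-(\hat K-K)f_3 .\end{aligned}$$

By (a)–(c), both $S_k-\mathbb ES_k$ and $f_k$ have order $k$. Put $\delta^\circ=f_1+f_2+f_3$ and $u=u_1+u_2+u_3$. Then $\|\delta^\circ-f_1\|_\infty\prec\tau^2$, and substitution gives

$$1-P_n\{\nu(1-u+u^2-u^3)\}=-\mathbb ES_2-\mathbb ES_3-S_4-P_n\{\nu(u^2-u_1^2-2u_1u_2-u^3+u_1^3)\}.$$

The last term and $S_4-\mathbb ES_4$ are $\prec\tau^4$ in the maximum norm. Lemma 2 therefore follows once we show that

$$\|\mathbb ES_k\|_\infty\prec\tau^4,\qquad k=2,3,4. \tag{24}$$

## Appendix B

We prove (24). Since every $f_k$ is centred,

$$\begin{aligned}\mathbb ES_2&=\mathbb E\{\nu(y_1)(u_1^2-u_1)(y_1)\},\\ \mathbb ES_3&=\mathbb E\{\nu(y_1)(2u_1u_2-u_1^3-u_2)(y_1)\},\\ \mathbb ES_4&=-\mathbb E\{\nu(y_1)u_3(y_1)\}.\end{aligned}$$

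If $X\prec t$, then $\mathbb E|\nu_s(y_1)X|\prec t$. This follows from Hölder's inequality with exponent $\log n$, because $0\le\nu_s\le Bm$ and $\mathbb E\nu_s=1$.

By (22), $\|f_k^{(1)}-f_k\|_\infty\prec\tau^{k+1}$. In the terms $u_1u_2$, $u_1^3$ and $u_3$ we may therefore replace $f_k$ by $f_k^{(1)}$, which is independent of $y_1$, at a cost $\prec\tau^4$. This disposes of $\mathbb ES_4$. It remains to show that each of

$$\mathbb E\{(u_1^2-u_1)(x)\mid y_1=x\},\qquad \mathbb Eu_1(x)^3,\qquad \mathbb E\{u_2(x)\mid y_1=x\},\qquad \mathbb E\{u_1(x)u_2(x)\} \tag{25}$$

is $O(\tau^4)$, uniformly over points $x$ of the sample space.

Let

$$h(x,y)=\langle\nu(x),K^{-1}\nu(y)\rangle-1,\qquad h(x)=h(x,x).$$

Then $u_1(x)=n^{-1}\sum_ih(x,y_i)$. Below, $\mathbb E_y$ and $L^2$ refer to the distribution of one observation. For every function $v=f[\cdot]$,

$$\mathbb E_y\{h(x,y)v(y)\}=v(x)-\mathbb E_yv(y).$$

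Thus $h$ is the kernel of the orthogonal projection of $L^2$ onto the centred functions of this form. In particular,

$$\mathbb E_yh(x,y)=0,\qquad \mathbb E_yh(x,y)^2=h(x),\qquad |h(x,y)|\le Cm .$$

The first quantity in (25) equals

$$\frac{h(x)^2+(n-1)h(x)}{n^2}-\frac{h(x)}n=\frac{h(x)^2-h(x)}{n^2}=O(\tau^4).$$

The second equals $n^{-2}\mathbb E_yh(x,y)^3$, which is also $O(\tau^4)$.

For the other two, fix $x$ and put $v=h(x,\cdot)+1$, so that $|v|\le Cm$ and $\|v\|_{L^2}\le C\sqrt m$. From the definition of $S_2$ and the projection property,

$$u_2(x)=P_n\{v(1-u_1+u_1^2)\}+\text{constant}.$$

Given $y_1=y$ and $y_2=z$, the conditional mean of $(u_1^2-u_1)(z)$ is a function of $z$ alone, plus

$$-\frac{h(z,y)}n+\frac{2h(z)h(z,y)+h(z,y)^2}{n^2}.$$

We now treat the first summand of $P_n$ separately from the other $n-1$. The terms of order $1/n$ cancel, leaving $\mathbb E\{u_2(x)\mid y_1=y\}=g(y)-\mathbb E_zg(z)$, where

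$$n^2g(y)=v(y)\Big\{1+\frac{h(y)^2-h(y)}n\Big\}+\frac{n-1}n\,\mathbb E_z\big[v(z)\{2h(z)h(z,y)+h(z,y)^2\}\big].$$

Each of the three terms on the right is bounded by $Cm^2$ and has $L^2$ norm at most $Cm^{3/2}$:

- For the first term, this follows from $h(y)^2/n\le Cm$.
- The second is a bounded multiple of the projection of $v(\cdot)h(\cdot)$, a function whose $L^2$ norm is at most $Cm^{3/2}$. The uniform bound follows from the Cauchy–Schwarz inequality.
- For the third, the symmetric nonnegative kernel $h(z,y)^2$ has integral at most $Cm$ in each variable. It therefore has norm at most $Cm$ on both $L^2$ and $L^\infty$.

Hence $|g|\le C\tau^4$, which bounds the third quantity in (25). Finally,

$$|\mathbb E\{u_1(x)u_2(x)\}|=|\mathbb E_y\{h(x,y)g(y)\}|\le C\sqrt m\,\frac{m^{3/2}}{n^2}=C\tau^4 .$$

This proves (24), and with it Lemma 2. $\square$
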